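# GLOBAL CONVERGENCE AND MISCONVERGENCE OF THE TRUNCATED PPCG METHOD FOR THE LINEAR RESPONSE EIGENVALUE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected preconditioned conjugate gradient (PPCG) method of Li, Shen and Zhang seeks the $k$ smallest positive eigenvalues of a definite linear response problem by alternating between two convex subproblems. Its convergence is known when these are solved exactly. We analyze the method with truncated inner iterations, in exact arithmetic. Let $\kappa$ be the larger of the two preconditioned condition numbers, and let each inner iteration take $m$ steps. If $\kappa<2$, PPCG converges to the wanted deflating subspaces from almost every start. This holds for all $m$ when $k=1$, and for $m$ above a bound logarithmic in the initial objective value when $k>1$. The constant 2 is sharp. For any larger bound on $\kappa$, any $k$, and any even or sufficiently large $m$, there is a problem on which an open set of starts leads to wrong eigenvalues. If the inner iterations are stopped by a small relative tolerance $\eta$, such a failure can occur with $\kappa\le1+3\eta$. Replacing the inner iterations by suitable fixed polynomials restores almost everywhere convergence for all $k$ and $\kappa$.

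*2020 Mathematics Subject Classification.* Primary: 65F15, 65F10; Secondary: 90C26.

*Key words and phrases.* Linear response eigenvalue problem, conjugate gradient method, inner-outer iteration, global convergence, saddle point.

## 1. Introduction

The excitation energies of a many-particle system in the random phase approximation are the positive eigenvalues of the linear response eigenvalue problem (LREP)

$$
\begin{bmatrix}0&K\\ M&0\end{bmatrix}\begin{bmatrix}y\\ x\end{bmatrix}=\lambda\begin{bmatrix}y\\ x\end{bmatrix}. \tag{1.1}
$$

Throughout, $K,M\in\mathbb R^{n\times n}$ are symmetric positive definite (SPD), so the eigenvalues are $\pm\lambda_i$ with $0<\lambda_1\le\dots\le\lambda_n$. One wants the first $k<n$ of them. Extending a principle of Thouless [17], Bai and Li [3] proved that

$$
\sum_{i=1}^k\lambda_i=\min_{U^TV=I_k}\Big\{\chi(U,V):=\tfrac12\operatorname{tr}(U^TKU+V^TMV)\Big\}. \tag{1.2}
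$$

Structure-preserving block solvers for (1.1) and its complex analogue are developed in [4, 12, 16].

Li, Shen and Zhang [11] minimize (1.2) alternately over $U$ and $V$. Their PPCG method treats each column of each subproblem by projected conjugate gradients (CG), with SPD preconditioners $\hat K$ and $\hat M$. They show that the constraint is preserved and that $\chi$ does not increase, however early CG is stopped. Their convergence theorem, however, assumes exact inner solves, in which case the method is an inverse subspace iteration. Whether the truncated method finds the lowest excitations is left open.

One might expect that it does from almost every start, because it is a descent method and the unwanted deflating subspaces are saddle points of the sum of the Ritz values. The available theories do not justify this expectation. Results on inexact and preconditioned inverse iteration, such as [2, 6, 8], need a sufficiently good start, or inner errors that are small compared with the wanted component. Saddle avoidance theorems, such as [9, 10, 13], use iteration maps that are differentiable at the saddle. Truncated CG is nonlinear in its right-hand side and is generally not differentiable when the residual vanishes. The trust-region method of [5] randomizes its truncated CG iteration in order to escape saddles.

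In this paper we show that the answer is governed by

$$
\kappa=\max\{\kappa(\hat K^{-1}K),\ \kappa(\hat M^{-1}M)\},
$$

where $\kappa(\cdot)$ is the ratio of the extreme eigenvalues, and by the inner stopping rule. All statements concern exact arithmetic.

1. Let every inner iteration take $m$ steps, and let $\kappa<2$. If $k=1$, PPCG converges to a wanted eigenpair from almost every start. For $k>1$ the corresponding statement holds for almost every start with $(\kappa-1)^m\chi(U_0,V_0)<\lambda_1$. No gap or angle condition is needed (Theorem 4.5).
2. The constant 2 cannot be increased, for any $k$. Given $\kappa_0>2$ and an even or sufficiently large $m$, there is a problem with $\kappa\le\kappa_0$ on which an open set of starts misses all $k$ wanted eigenvalues. For $k=1$, the probability of failure from a random start can be arbitrarily close to 1 (Theorem 5.2).
3. With a relative residual tolerance, even nearly exact preconditioners can fail. For every small tolerance $\eta$ there is an example with $k=1$, $n=3$ and $\kappa\le1+3\eta$ (Theorem 5.3).
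4. If CG is replaced by fixed contractive polynomials that vanish at no eigenvalue of the preconditioned matrices, almost everywhere convergence holds for every $k$ and $\kappa$ (Corollary 1).

For $k=1$ and $M=\hat M=I$, PPCG is a preconditioned form of the unshifted trace minimization method of Sameh and Wisniewski [15]. Our counterexamples have $M=\hat M=I$, so the same threshold governs that method.

The threshold comes from the following fact. Although $m$ steps of CG always reduce the error, the best Lipschitz constant of the error map, over all matrices with condition number $\kappa$, is $(\kappa-1)^m$. We derive this from a two-point identity whose infinitesimal form is due to Gratton, Titley-Peloquin, Toint and Tshimanga Ilunga [7]. We combine it with the Łojasiewicz argument of [1], the classical method of invariant cones, and the pull-back of null sets used in [9, 13].

The paper is organized as follows. Section 2 collects facts about the LREP and CG, and Section 3 describes the method. Section 4 proves convergence, Section 5 constructs the counterexamples, and Section 6 concludes.

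## 2. Preliminary results

We write $\|E\|_K^2=\operatorname{tr}(E^TKE)$ and $\operatorname{cond}(G)=\|G\|_2\|G^{-1}\|_2$, and $[P;X]$ denotes $P$ stacked on $X$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1. Basic results about LREP

The feasible set $\mathbb B=\{z=(U,V):U^TV=I_k\}$ is an analytic manifold. "Null" and "almost every" refer to Lebesgue measure in its charts. For example, $(U(V^TU)^{-1},V)$ with independent Gaussian $U,V$ avoids any given null set with probability one. A change of basis is written $z\cdot S=(US,VS^{-T})$.

The minimizers of $\chi$ over one variable, with the other fixed, are [11]

$$
\bar U(V)=K^{-1}V(V^TK^{-1}V)^{-1},\qquad \bar V(U)=M^{-1}U(U^TM^{-1}U)^{-1}. \tag{2.1}
$$

Put $E_u(z)=U-\bar U(V)$ and $E_v(z)=V-\bar V(U)$. Since $V^TE_u=0$ and $U^TE_v=0$,

$$
\Xi:=U^TKU=\bar U^TK\bar U+E_u^TKE_u,\qquad \Upsilon:=V^TMV=\bar V^TM\bar V+E_v^TME_v. \tag{2.2}
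$$

We call $z$ a *KKT pair* if $E_u=E_v=0$. Equivalently, $KU=V\Xi$ and $MV=U\Upsilon$, so that $U$ and $V$ span a pair of deflating subspaces.

Let $G=G(z)$ be the SPD square root of $\Xi^{-1/2}(\Xi^{1/2}\Upsilon\Xi^{1/2})^{1/2}\Xi^{-1/2}$. Then

$$
G\Xi G=G^{-1}\Upsilon G^{-1}=:\Theta .
$$

The eigenvalues of $\Theta$ are the positive Ritz values of $z$, because $\Theta^2$ is similar to $\Xi\Upsilon$. Their sum $\tau(z)=\operatorname{tr}\Theta$ is analytic on $\mathbb B$. A KKT pair is *extreme* if its Ritz values are $\lambda_1,\dots,\lambda_k$.

**Lemma 2.1.** *The following statements hold.*

(i) *$\tau(z)=\chi(z\cdot G)\le\chi(z\cdot S)$ for every nonsingular $S$.*

(ii) *$\operatorname{cond}(G)\le\chi(z)/\lambda_1$.*

(iii) *On compact subsets of $\mathbb B$, $\|\operatorname{grad}\tau\|\le C(\|E_u\|_K+\|E_v\|_M)$.*

*Proof.* For $S=GR$ we have $\chi(z\cdot S)=\frac12\operatorname{tr}\big(\Theta(RR^T+(RR^T)^{-1})\big)$, which gives (i).

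Applying (1.2) with $k=1$ to $(UGw,VG^{-1}w)$, for unit vectors $w$, shows that $\Theta\succeq\lambda_1I$. Hence

$$
\chi(z)=\tfrac12\operatorname{tr}\big(\Theta(G^2+G^{-2})\big)\ge\tfrac12\lambda_1\big(\|G\|_2^2+\|G^{-1}\|_2^2\big)\ge\lambda_1\operatorname{cond}(G).
$$

By (i), $\tau$ has the same differential at $z$ as $z'\mapsto\chi(z'\cdot G)$ with $G$ frozen. On a tangent vector $(X,Y)$ this differential is $\operatorname{tr}(X^TKUG^2)+\operatorname{tr}(Y^TMVG^{-2})$. Substitute

$$
KU=V\Xi+(I-VU^T)KE_u,\qquad MV=U\Upsilon+(I-UV^T)ME_v .
$$

Since $\Upsilon G^{-2}=(\Xi G^2)^T$, the terms without $E_u,E_v$ add up to $\operatorname{tr}\big((X^TV+U^TY)\Xi G^2\big)=0$. This proves (iii). □

### 2.2. The CG error map

Fix an inner product. Let $A$ be self-adjoint with spectrum in $J=[t_-,t_+]$, where $0<t_-\le t_+\le\kappa t_-$. Let $\mathcal C_m(A,e)$ be the vector of least norm among the vectors $\pi(A)e$ with $\deg\pi\le m$ and $\pi(0)=1$. If $A$ is a preconditioned matrix and the norm is the energy norm, this is the error after $m$ steps of preconditioned CG with initial error $e$ [14, Chapter 5].

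We can write $\mathcal C_m(A,e)=\pi_e(A)e$ with

$$
\pi_e(t)=\prod_{i=1}^m(1-t/\theta_i),\qquad\theta_i\in J .
$$

The $\theta_i$ are the Ritz values of the CG run. If CG terminates early, we take the remaining $\theta_i$ equal to $t_+$. Thus

$$
\max_J|\pi_e|\le L:=(\kappa-1)^m . \tag{2.3}
$$

Minimality gives

$$
\langle\pi_e(A)e,\,s(A)e\rangle=0\qquad\text{if }\deg s\le m\text{ and }s(0)=0. \tag{2.4}
$$

**Lemma 2.2.** *For all $e,e'$,*

$$
\|\mathcal C_m(A,e)-\mathcal C_m(A,e')\|^2=\big\langle e-e',\ \pi_e(A)\pi_{e'}(A)(e-e')\big\rangle\le L^2\|e-e'\|^2. \tag{2.5}
$$

*If $A$ has more than $m$ distinct eigenvalues, then $\mathcal C_m(A,\cdot)$ is a local diffeomorphism outside a proper algebraic set.*

*Proof.* Put $D=\pi_e(A)\pi_{e'}(A)$. By (2.4) with $s=\pi_e-\pi_{e'}$,

$$
\|\pi_e(A)e\|^2=\langle e,De\rangle,\qquad\|\pi_{e'}(A)e'\|^2=\langle e',De'\rangle .
$$

The cross term is $\langle e,De'\rangle$, and (2.5) follows from (2.3).

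Where $Ae,\dots,A^me$ are independent, $\pi_e$ is a rational function of $e$. Letting $e'\to e$ there shows that the derivative of $\mathcal C_m(A,\cdot)$ in a direction $h$ has norm $\|\pi_e(A)h\|$. For each eigenvalue $t$, the rational function $e\mapsto\pi_e(t)$ is not identically zero: take for $e$ a sum of eigenvectors for $m$ other distinct eigenvalues. This proves the last assertion. □

The constant $L$ is best possible. To see this, let $e$ be supported on $m$ distinct eigenvalues near $t_-$, and let $h$ be an eigenvector for $t_+=\kappa t_-$.

We also need a bound for the dependence on $A$ that remains valid near a breakdown of CG.

**Lemma 2.3.** *If $A$ and $A'$ are self-adjoint with spectra in $J$, then*

$$
\|\mathcal C_m(A,e)-\mathcal C_m(A',e)\|\le C\|A-A'\|\,\|e\|,
$$

*where $C$ depends only on $m$ and $J$.*

*Proof.* We may assume $\|e\|=1$ and $\ell:=t_+-t_->0$. Write the two vectors as $f=\pi(A)e$ and $f'=\pi'(A')e$, and let $\|s\|_J=\max_J|s|$. We first show that

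$$
\|f\|\,\|s\|_J\le C\|s(A)e\|\qquad\text{whenever }\deg s\le m. \tag{2.6}
$$

Let $s\ne0$, let $\xi\in\mathbb C$ be a root of $s$, let $\xi'$ be the point of $J$ nearest to $\xi$, and put $d=|\xi-\xi'|$. For $t\in J$ we have $|t-\xi|\ge\max\{d,|t-\xi'|\}$. Therefore

$$
|t-\xi'|\max_{t'\in J}|t'-\xi|\le|t-\xi'|(d+\ell)\le2\ell\,|t-\xi| .
$$

Multiplying over the roots shows that $\tilde\pi(t)=\prod(1-t/\xi')$ satisfies $|\tilde\pi(t)|\,\|s\|_J\le C|s(t)|$ on $J$. Since $\|f\|\le\|\tilde\pi(A)e\|$, this proves (2.6).

Put $\varepsilon=\|A-A'\|$ and $\Delta_s=s(A)-s(A')$, so that $\|\Delta_s\|\le C\varepsilon\|s\|_J$. By (2.4),

$$
\|f\|^2=\langle f,f'+\Delta_{\pi'}e\rangle,\qquad\|f'\|^2=\langle f',f-\Delta_\pi e\rangle .
$$

With $s=\pi'-\pi$ it follows that

$$
\|f-f'\|^2=\langle f-f',\Delta_\pi e\rangle+\langle f,\Delta_se\rangle .
$$

Now $s(A)e=f'-f+\Delta_{\pi'}e$. By (2.3) and (2.6), $\|f-f'\|^2\le C\varepsilon(\|f-f'\|+\varepsilon)$, which gives the result. □

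## 3. The PPCG method with truncated inner iterations

### 3.1. The iteration

Let $P_v$ be a basis matrix of $V^\perp=\operatorname{Null}(V^T)$. The projected preconditioner of [11] is

$$
F_K=P_v(P_v^T\hat KP_v)^{-1}P_v^T=\hat K^{-1}-\hat K^{-1}V(V^T\hat K^{-1}V)^{-1}V^T\hat K^{-1}.
$$

Let $t_\pm$ be the extreme eigenvalues of $\hat K^{-1}K$. The operator $F_KK$ is self-adjoint in the $K$-inner product. Its spectrum on $V^\perp$ lies in $[t_-,t_+]$, and it vanishes on the range of $\bar U(V)$. We extend its restriction to $V^\perp$ by setting

$$
A_V=F_KK+t_-\bar U(V)V^T .
$$

Then $A_V$ is $K$-self-adjoint on $\mathbb R^n$, has spectrum in $[t_-,t_+]$, and depends rationally and smoothly on $V$. Define $F_M$ and $A_U$ in the same way from $M$, $\hat M$ and $U$.

With $\mathcal C_m$ applied to each column separately, the method of [11] takes the following form.

**Algorithm 3.1 (PPCG).** Given $z_0=(U_0,V_0)\in\mathbb B$, compute for $j=0,1,\dots$

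$$
U_{j+1}=\bar U(V_j)+\mathcal C_m\big(A_{V_j},E_u(U_j,V_j)\big), \tag{3.1a}
$$

$$
V_{j+1}=\bar V(U_{j+1})+\mathcal C_m\big(A_{U_{j+1}},E_v(U_{j+1},V_j)\big). \tag{3.1b}
$$

The two half-steps use the $K$- and $M$-inner products, respectively. The implementation never forms $\bar U$ or $\bar V$. We write $z_{j+1}=\Phi(z_j)$.

In [11] the inner loop is limited by a step cap and by an absolute tolerance on $r^Tg$. Here $r$ is the residual of a column and $g=F_Kr$, so that $r^Tg=\langle e,A_Ve\rangle_K$ for the column error $e$. A fixed absolute tolerance eventually freezes the iteration. To study limits we therefore use one of two rules.

- **(F)** Take a fixed number $m\ge1$ of steps, stopping earlier only if the residual vanishes.
- **(T)** For each column, stop as soon as $(r^Tg)^{1/2}$ is at most $\eta$ times its initial value, where $0<\eta<1$.

Under either rule the iterates stay in $\mathbb B$, and $\chi$ does not increase by (2.2). The method is also covariant under a change of variables $U=T\tilde U$, $V=T^{-T}\tilde V$, provided each preconditioner is transformed in the same way as its matrix.

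### 3.2. The half-steps and null sets

We say that a map has *property (N)* if the preimage of every null set is null. Submersions have this property, as do maps that are local diffeomorphisms outside a null set. It is preserved under composition.

**Lemma 3.1.** *Under rule (F), each half-step either is exact at every point of $\mathbb B$ or has property (N) as a map of $\mathbb B$.*

*Proof.* Consider (3.1a). The number of distinct eigenvalues of $A_V$ on $V^\perp$ is the dimension of the span of $F_KK,\dots,(F_KK)^n$. It takes its maximal value $d$ outside a proper algebraic set of matrices $V$.

If $d\le m$, CG always terminates and the half-step is exact. Suppose $d>m$. The half-step preserves each affine fiber on which $V$ is constant. By Lemma 2.2, it has property (N) on the fiber for almost every $V$. Fubini's theorem completes the proof. □

## 4. Convergence analysis

In this section we use rule (F) and put

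$$
q(z)=L\operatorname{cond}(G(z)),\qquad L=(\kappa-1)^m .
$$

### 4.1. Convergence to a KKT pair

The function $\chi$ need not be stationary at a KKT pair, because it depends on the choice of basis; see [11, Remark 3]. We therefore work with $\tau$.

**Lemma 4.1.** *If $q<1$ on $\mathcal S=\{z\in\mathbb B:\chi(z)\le\chi(z_0)\}$, then $z_j$ converges to a KKT pair in $\mathcal S$.*

*Proof.* The set $\mathcal S$ is compact, so $\bar q=\max_{\mathcal S}q<1$. It contains all $z_j$ and all $z_j'=(U_{j+1},V_j)$.

Let $G=G(z_j)$. By (2.3), $\|E_u(z'_j)G\|_K\le\bar q\,\|E_u(z_j)G\|_K$. Lemma 2.1(i) and (2.2) then give

$$
\tau(z_j')\le\chi(z_j'\cdot G)\le\tau(z_j)-\tfrac12(1-\bar q^2)\|E_u(z_j)G\|_K^2 .
$$

The second half-step is analogous. Put $d_j=\|E_u(z_j)\|_K+\|E_v(z_j')\|_M$. Since $E_v$ is Lipschitz on $\mathcal S$, we also have $\|E_v(z_j)\|_M\le Cd_j$. Hence

$$
\tau(z_j)-\tau(z_{j+1})\ge cd_j^2,\qquad\|z_{j+1}-z_j\|\le Cd_j,\qquad\|\operatorname{grad}\tau(z_j)\|\le Cd_j .
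$$

In particular $d_j\to0$, and every cluster point $z_*$ is a KKT pair.

We finish as in [1]. Let $h_j=\tau(z_j)-\tau(z_*)$, which decreases to zero. If some $h_j=0$, the sequence is constant from then on. Otherwise we use the Łojasiewicz inequality for the analytic function $\tau$: for some $\vartheta\in(0,1)$,

$$
|\tau-\tau(z_*)|^{1-\vartheta}\le C\|\operatorname{grad}\tau\|\qquad\text{near }z_*.
$$

Whenever $z_j$ lies in this neighborhood,

$$
h_j^\vartheta-h_{j+1}^\vartheta\ge\vartheta h_j^{\vartheta-1}(h_j-h_{j+1})\ge c\|z_{j+1}-z_j\| .
$$

Sum these inequalities from an index at which $z_j$ is close enough to $z_*$. The tail of the sequence stays in the neighborhood and has finite length, so $z_j\to z_*$. □

### 4.2. Two orbits near a KKT pair

Fix a KKT pair $z_*$ with $q=q(z_*)<1$, and let $\Xi,\Upsilon,G,\Theta$ denote the values at $z_*$. Change variables by $T=[U_*,U_\perp]$, where $U_\perp$ is a basis of $V_*^\perp$. The KKT equations make $K$ and $M$ block diagonal. A suitable choice of $U_\perp$ gives

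$$
U_*=V_*=[I_k;0],\qquad K=\Xi\oplus\Lambda,\qquad M=\Upsilon\oplus\Lambda,
$$

with $\Lambda$ diagonal. The eigenvalues of $\Theta$ and $\Lambda$ together are $\lambda_1,\dots,\lambda_n$.

Near $z_*$ write $U=[P;xG^{-1}]$ and $V=[\,*\,;yG]$. The top block of $V$ is determined by the constraint, so $(P,x,y)$ is a chart. Differences and norms are taken in this chart, and $\mathcal N_r$ is the closed ball of radius $r$ about $z_*$.

For $\delta=(p,x,y)$ define

$$
a(\delta)=x-\Lambda^{-1}y\Theta,\qquad b(\delta)=y-\Lambda^{-1}x\Theta,\qquad N(\delta)=\|a\|_\Lambda+\|b\|_\Lambda,
$$

$$
Q(\delta)=\operatorname{tr}(x^T\Lambda x+y^T\Lambda y-2x^Ty\Theta).
$$

Completing squares gives

$$
Q=\|a\|_\Lambda^2+Q_0(y)=\|b\|_\Lambda^2+Q_0(x),\qquad Q_0(x)=\operatorname{tr}(x^T\Lambda x-\Theta x^T\Lambda^{-1}x\Theta). \tag{4.1}
$$

The eigenvalues of $Q_0$ are $\lambda-\theta^2/\lambda$, where $\lambda$ and $\theta$ run over the eigenvalues of $\Lambda$ and $\Theta$. Thus $Q_0$ takes a negative value exactly when $z_*$ is not extreme. Also $|Q|\le CN^2$, because the kernel of the seminorm $N$ is the null space of the form $Q$.

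Differentiating (2.1) at $z_*$ shows that $E_uG$ and $E_vG^{-1}$ have derivatives $[0;a]$ and $[0;b]$. Hence, if $z,z'$ are within $O(r)$ of $z_*$ and $\delta=z-z'$,

$$
\begin{aligned}
(E_u(z)-E_u(z'))G&=[0;a(\delta)]+O(r\|\delta\|),\\
(E_v(z)-E_v(z'))G^{-1}&=[0;b(\delta)]+O(r\|\delta\|).
\end{aligned} \tag{4.2}
$$

The next lemma takes the place of a linearization of $\Phi$.

**Lemma 4.2.** *There are $c,C>0$ such that, for all small $r$ and all $z,z'\in\mathcal N_r$, the differences $\delta=z-z'$ and $\delta_+=\Phi(z)-\Phi(z')$ satisfy*

$$
Q(\delta_+)\le Q(\delta)-cN(\delta)^2+Cr\|\delta\|^2,\qquad\|\delta_+-\delta\|\le C\big(N(\delta)+r\|\delta\|\big). \tag{4.3}
$$

*Proof.* Let $\tilde z,\tilde z'$ be the results of (3.1a), and let $\tilde\delta=\tilde z-\tilde z'$. Apply Lemmas 2.2 and 2.3 to each column. Since $E_u(z')=O(r)$ and $A_V-A_{V'}=O(\|\delta\|)$,

$$
\|E_u(\tilde z)-E_u(\tilde z')\|_K\le L\|E_u(z)-E_u(z')\|_K+Cr\|\delta\|. \tag{4.4}
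$$

In particular $\|\tilde\delta\|\le C\|\delta\|$, and $\tilde z,\tilde z'$ are within $O(r)$ of $z_*$. Multiplication by $G$ costs a factor $\operatorname{cond}(G)$, so (4.2) gives

$$
\|a(\tilde\delta)\|_\Lambda\le q\|a(\delta)\|_\Lambda+Cr\|\delta\| .
$$

The half-step leaves $V$ unchanged, so $\tilde\delta$ and $\delta$ have the same $y$-component. Their $x$-components therefore differ by $a(\tilde\delta)-a(\delta)$. Their $p$-components differ by $O(r\|\delta\|)$, by (4.2) and the identity $\tilde U-U=E_u(\tilde z)-E_u(z)$. With (4.1) we obtain

$$
Q(\tilde\delta)\le Q(\delta)-(1-q^2)\|a(\delta)\|_\Lambda^2+Cr\|\delta\|^2,\qquad\|\tilde\delta-\delta\|\le C\big(\|a(\delta)\|_\Lambda+r\|\delta\|\big).
$$

The same argument for (3.1b), which leaves $p$ and $x$ unchanged, gives

$$
Q(\delta_+)\le Q(\tilde\delta)-(1-q^2)\|b(\tilde\delta)\|_\Lambda^2+Cr\|\delta\|^2,\qquad\|\delta_+-\tilde\delta\|\le C\big(\|b(\tilde\delta)\|_\Lambda+r\|\delta\|\big).
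$$

Finally, $\|b(\tilde\delta)-b(\delta)\|_\Lambda\le C(\|a(\delta)\|_\Lambda+r\|\delta\|)$. Combining these inequalities proves (4.3). □

Let $\mathbb Y=\{(U,\bar V(U))\}\subset\mathbb B$. This manifold is parametrized by the matrices $U$ of full column rank.

**Lemma 4.3.** *Suppose that $z_*$ is not extreme. For small $r$, the set*

$$
\mathcal Z=\{z:\Phi^j(z)\in\mathcal N_r\text{ for all }j\ge0\}
$$

*is null in $\mathbb B$, and $\mathcal Z\cap\mathbb Y$ is null in $\mathbb Y$.*

*Proof.* Choose $x_0$ with $Q_0(x_0)<0$, and put $\delta_0=(0,x_0,\Lambda^{-1}x_0\Theta)$. Let $Q_\sigma=Q+\sigma^2\|\cdot\|^2$, where $\sigma\in(0,1)$ is so small that $Q_\sigma(\delta_0)<0$.

Suppose that $Q_\sigma(\delta)<0$. Then $\sigma\|\delta\|\le CN(\delta)$ and $|Q_\sigma(\delta)|\le CN(\delta)^2$. By (4.3),

$$
Q_\sigma(\delta_+)\le Q_\sigma(\delta)-\big(c-C\sigma-Cr\sigma^{-2}\big)N(\delta)^2 .
$$

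Fix first $\sigma$ and then $r$ small enough. Then $Q_\sigma(\delta_+)\le(1+c')Q_\sigma(\delta)<0$ for some $c'>0$. If both points were in $\mathcal Z$, this could be repeated indefinitely, contradicting the boundedness of $\mathcal N_r$. Hence

$$
Q_\sigma(z-z')\ge0\qquad\text{for all }z,z'\in\mathcal Z .
$$

The set $\mathcal Z$ is closed, since $\Phi$ is continuous. It meets each line parallel to $\delta_0$ in at most one point, so it is null by Fubini's theorem.

On $\mathbb Y$ use the chart $(P,x)$. Consider two points of $\mathbb Y\cap\mathcal N_r$ with the same $P$ whose $x$-components differ by $tx_0$, where $t\ne0$. By (4.2), their difference is $\delta=t\delta_0+O(r\|\delta\|)$. Thus $Q_\sigma(\delta)<0$ for small $r$, and the same argument applies. □

### 4.3. Global convergence

If a half-step is exact, $\Phi$ collapses $\mathbb B$ onto a smaller set. This case needs a separate argument.

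**Lemma 4.4.** *Suppose that $L<1$ and that (3.1b) is exact everywhere. Then $\Phi:\mathbb Y\to\mathbb Y$ has property (N).*

*Proof.* Outside a proper algebraic set of matrices $U$, the Krylov space of each column has its maximal dimension. There $\Phi|_{\mathbb Y}$ is given by a single rational map. It suffices to show that its Jacobian determinant is not identically zero. By the rank theorem, this follows if $\Phi|_{\mathbb Y}$ is injective on some nonempty open set.

Take a KKT pair $z_*$ for the $k$ *largest* positive eigenvalues, in a basis with $G=I$. Then $q=L<1$ and $Q_0\le0$. Suppose that $z,z'\in\mathbb Y\cap\mathcal N_r$ have the same image. By (4.1) and (4.2), $Q(\delta)\le Cr\|\delta\|^2$. Since $\delta_+=0$, the first inequality in (4.3) gives $N(\delta)^2\le Cr\|\delta\|^2$. The second then gives $\|\delta\|\le C\sqrt r\,\|\delta\|$. Hence $\delta=0$ for small $r$. □

**Theorem 4.5.** *Let $\kappa<2$, and use rule (F) with $m\ge1$ steps. Put $\mathbb B_0=\mathbb B$ if $k=1$, and otherwise*

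$$
\mathbb B_0=\{z\in\mathbb B:(\kappa-1)^m\chi(z)<\lambda_1\}. \tag{4.5}
$$

(i) *For every $z_0\in\mathbb B_0$, the PPCG iterates converge to a KKT pair.*

(ii) *For almost every $z_0\in\mathbb B_0$, the limit is extreme, so the Ritz values converge to $\lambda_1,\dots,\lambda_k$.*

(iii) *If the limit is extreme and $\lambda_k<\lambda_{k+1}$, the convergence is R-linear.*

*Proof.* If $k=1$, then $q=L<1$ everywhere. If $k>1$, Lemma 2.1(ii) gives $q<1$ on $\mathbb B_0$. So (i) follows from Lemma 4.1.

For (ii), cover the non-extreme KKT pairs with $q<1$ by the interiors of countably many balls from Lemma 4.3. Let $\mathcal Z_1,\mathcal Z_2,\dots$ be the corresponding sets. Every start whose orbit converges to such a pair lies in

$$
\mathcal W=\bigcup_{i\ge1}\bigcup_{j\ge1}\Phi^{-j}(\mathcal Z_i).
$$

By Lemma 3.1 there are three cases.

*Both half-steps have property (N).* Then so does $\Phi$, and $\mathcal W$ is null.

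*The half-step (3.1b) is exact.* By Lemmas 4.3 and 4.4, each $\Phi^{-j}(\mathcal Z_i)\cap\mathbb Y$ with $j\ge0$ is null in $\mathbb Y$. It remains to check that $z_0\mapsto U_1$ has property (N). If (3.1a) has it, compose with the submersion $(U,V)\mapsto U$. If (3.1a) is exact, compose the submersion $(U,V)\mapsto V$ with $V\mapsto\bar U(V)$. The latter is a diffeomorphism with inverse $U\mapsto KU(U^TKU)^{-1}$.

*Only (3.1a) is exact.* The pairs $(U_{j+1},V_j)$ have the same limit as $z_j$. They form an orbit of the method with the roles of $U$ and $V$ exchanged, starting from $(\bar U(V_0),V_0)$. By the preceding case, the exceptional matrices $V_0$ form a null set. This proves (ii).

Under the assumptions of (iii), $Q$ is positive definite in $(x,y)$. Apply Lemma 4.2 to $z_j=(P_j,x_j,y_j)$ and the fixed point $(P_j,0,0)$. For large $j$ it gives

$$
Q(x_{j+1},y_{j+1})\le(1-c)\,Q(x_j,y_j),\qquad\|z_{j+1}-z_j\|\le C\,Q(x_j,y_j)^{1/2},
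$$

which proves (iii). □

Both restrictions in the theorem disappear if the inner polynomials are fixed in advance.

**Corollary 1.** *Let $k$ and $\kappa$ be arbitrary. Let $\pi_K$ be a real polynomial such that $\pi_K(0)=1$, $|\pi_K|<1$ on the smallest interval containing the spectrum of $\hat K^{-1}K$, and $\pi_K$ vanishes at no eigenvalue of $\hat K^{-1}K$. Let $\pi_M$ satisfy the same conditions for $\hat M^{-1}M$. Replace (3.1) by*

$$
U_{j+1}=\pi_K(F_KK)U_j,\qquad V_{j+1}=\pi_M(F_MM)V_j,
$$

*with $F_K$ and $F_M$ formed from $V_j$ and $U_{j+1}$. Then the iterates stay in $\mathbb B$, $\chi$ does not increase, and the conclusions of Theorem 4.5 hold with $\mathbb B_0=\mathbb B$.*

*Proof.* The first half-step replaces $E_u$ by $\pi_K(A_V)E_u$, and the second is analogous. Let $L<1$ bound both polynomials on their intervals. The updates commute with right multiplication by $G$, so Lemmas 4.1–4.3 hold with $q=L$.

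The rational function $V\mapsto\det\pi_K(F_KK)$ is nonzero when $V^\perp$ is spanned by eigenvectors of $\hat K^{-1}K$. The first half-step is therefore an invertible affine map on almost every fiber, and likewise the second. Both have property (N), and the proof of Theorem 4.5 applies. □

**Remark 1.** Corollary 1 covers Chebyshev iteration of any positive degree on a generic positive interval enclosing the spectrum. Alternatively, one can keep CG and improve the preconditioners. A Chebyshev residual polynomial of degree $\lceil\sqrt\kappa\,\rceil$ has modulus at most $1/\cosh2<1/3$ on the spectral interval. The associated polynomial preconditioner thus has condition number below 2, and Theorem 4.5 applies to it.

## 5. Convergence to wrong eigenvalues

In this section $M=\hat M=I$. Then (3.1b) is exact after one CG step, and the iteration is determined by $U$.

**Lemma 5.1.** *Let $K=I_k\oplus B^{-1}$. Let $\hat K_2$ be the trailing block of $\hat K$ of order $n-k$, and put $A=\hat K_2^{-1}B^{-1}$. Let $U=[P;X]$ and $V=\bar V(U)$, with $P$ in a compact set of nonsingular matrices. As $X\to0$,*

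$$
E_u=[0;(I-B)X]+O(\|X\|^2),\qquad A_V=t_-I_k\oplus A+O(\|X\|). \tag{5.1}
$$

*If $\ell$ inner steps are taken, the next iterate satisfies*

$$
P_+=P+O(\|X\|^2),\qquad X_+=BX+\mathcal C_\ell\big(A,(I-B)X\big)+O(\|X\|^2), \tag{5.2}
$$

*where $\mathcal C_\ell$ uses the $B^{-1}$-inner product.*

*Proof.* We have

$$
\bar U(V)=K^{-1}U(U^TK^{-1}U)^{-1}U^TU=[P;BX]+O(\|X\|^2).
$$

At $X=0$, $F_K=0\oplus\hat K_2^{-1}$. This gives (5.1). Lemmas 2.2 and 2.3, which hold for every $\kappa$, then give (5.2). □

### 5.1. The constant 2 is sharp

**Theorem 5.2.** *Let $k\ge1$, $\kappa_0>2$ and $m\ge2$. Assume that $m$ is even, or that $m$ is sufficiently large in terms of $\kappa_0$, or that $\kappa_0>4$. Then there are diagonal SPD matrices $K,\hat K$ of order $m+2k$, with $\kappa\le\kappa_0$ and $\lambda_k<\lambda_{k+1}$, and a number $\eta_0>0$, such that the following statements hold. They hold under rule (F) with $m$ steps, and under rule (T) with any fixed $\eta\le\eta_0$.*

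(i) *From a nonempty open set of starts in $\mathbb B$, PPCG converges R-linearly to a KKT pair with Ritz values $\lambda_{k+1},\dots,\lambda_{2k}$.*

(ii) *If $m$ is sufficiently large in terms of $\kappa_0$, one can arrange that $\lambda_{k+1}=2\lambda_k$ and that $\chi(z_0)<3k\lambda_1$ on this open set.*

(iii) *Let $k=1$. Repeating the diagonal entries gives problems of growing order for which the start $u_0=v_0$, uniformly distributed on the unit sphere, leads to a wrong eigenvalue with probability tending to 1.*

*Proof.* We first choose distinct $t_1,\dots,t_m,t_*\in[1,\kappa_0]$ such that

$$
\pi_*:=\pi(t_*)>1,\qquad\text{where }\pi(t)=\prod_{i=1}^m(1-t/t_i).
$$

For even $m$, take all $t_i$ near 1 and $t_*=\kappa_0$. Then $\pi_*$ is close to $(\kappa_0-1)^m>1$.

For odd $m$, take $t_1,\dots,t_{m-1}$ near 1, $t_m=\kappa_0$ and $2<t_*<\kappa_0$. Then $\pi_*$ is close to $(t_*-1)^{m-1}(1-t_*/\kappa_0)$, which tends to infinity with $m$. If $\kappa_0>4$ and $t_*=3$, it exceeds 1 for every odd $m\ge3$.

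Put $\beta=\pi_*/(\pi_*-1)>1$, so that

$$
\beta+(1-\beta)\pi_*=0. \tag{5.3}
$$

Define $K$ and $\hat K$ by

$$
K=I_k\oplus2I_m\oplus\beta^{-1}I_k,\qquad\hat K^{-1}K=t_1I_k\oplus\operatorname{diag}(t_1,\dots,t_m)\oplus t_*I_k .
$$

Then $\lambda_1=\dots=\lambda_k=\beta^{-1/2}$ and $\lambda_{k+1}=\dots=\lambda_{2k}=1$. Write $U=[P;X_1;X_2]$ accordingly. The wanted eigenvectors correspond to the block $X_2$.

Let $X^0$ be the $m\times k$ matrix of norm one with equal positive entries. Fix $\epsilon>0$ so small that every matrix within $2\epsilon$ of $X^0$ has no zero entry, and every matrix within $2\epsilon$ of $I_k$ is nonsingular. Consider pairs $(U,\bar V(U))$ with

$$
\|P-I_k\|\le2\epsilon,\qquad\Big\|\frac{X_1}{\|X_1\|}-X^0\Big\|\le2\epsilon,\qquad\zeta:=\frac{\|X_2\|}{\|X_1\|}+\|X_1\|^{1/2}\le\zeta_0. \tag{5.4}
$$

In (5.2) we have $(I-B)X=[\frac12X_1;(1-\beta)X_2]$. If $X_2=0$, CG on each column of this matrix terminates after exactly $m$ steps, with polynomial $\pi$. By compactness, the relative residuals at all earlier steps are at least $2\eta_0$ for some $\eta_0>0$. Given $\eta\le\eta_0$, continuity and (5.1) show that rule (T) takes exactly $m$ steps on (5.4), provided $\zeta_0$ is small. The two rules can therefore be treated together.

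For each column, the coefficients of the CG polynomial solve a linear system of moments. This system is nonsingular at $X_2=0$, and $X_2$ enters it only through squares of its entries. The polynomial is thus $\pi+O(\zeta^2)$. By (5.2) and (5.3),

$$
X_{1,+}=\tfrac12X_1+O(\zeta^2\|X_1\|),\qquad X_{2,+}=O(\zeta^2\|X_1\|),\qquad P_+=P+O(\zeta^2).
$$

For small $\zeta_0$ it follows that $\zeta_+\le2^{-1/2}\zeta+C\zeta^2\le\frac34\zeta$. Moreover, $P$ and $X_1/\|X_1\|$ change by $O(\zeta^2)$.

Let $\Omega$ be the open set of matrices $U$ defined by (5.4), with strict inequalities and with $\epsilon$ in place of $2\epsilon$. Along an orbit starting in $\Omega$, the changes in $P$ and $X_1/\|X_1\|$ add up to $O(\zeta_0^2)<\epsilon$. By induction the orbit satisfies (5.4) forever. It converges R-linearly to $[P_\infty;0;0]$ with $P_\infty$ nonsingular, and the limiting Ritz values all equal 1.

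Take $U=[I_k;sX^0;0]$ with $s>0$ small. Near $(U,\bar V(U))$ in $\mathbb B$, the first half-step uses $m$ inner steps, is continuous, and gives $U_1\in\Omega$. This proves (i).

For large $m$ our choice gives $\pi_*>4/3$. Moving $t_*$ towards a root of $\pi$, we can make $\pi_*=4/3$. Then $\beta=4$ and $\lambda_1=1/2$. On a small open set as above, $\chi(z_0)$ is close to $k$. This proves (ii).

For (iii), repeat the first diagonal entry of $K$ and $\hat K$ exactly $\nu^2$ times, repeat each of the next $m$ entries $\nu$ times, and keep the last entry once. The $m+2$ block components of $u_0$ span a subspace that is invariant under $K$ and $\hat K$. By the formula for $F_K$, it contains all iterates. In the basis of normalized block components, the iteration is the one just analyzed, and the initial coordinates are the norms of these components.

As $\nu\to\infty$, we have $P\to1$ and $\sqrt\nu\,X_1\to(1,\dots,1)^T$ in probability, while $\nu X_2$ is bounded in probability. Since $v_0=\bar V(u_0)$ and $u_0\in\Omega$ with probability tending to 1, the result follows. □

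**Remark 2.** A small instance is $k=1$, $m=2$ and

$$
K=\operatorname{diag}(1,2,2,\tfrac23),\qquad\hat K=\operatorname{diag}(1,2,1,\tfrac16).
$$

Let $u=(1,s,s,w)^T$ with $|w|\ll s\ll1$. To leading order, an exact solve gives $(1,\frac s2,\frac s2,\frac32w)^T$, whereas two CG steps give $(1,\frac s2,\frac s2,0)^T$. Along the orbits of Theorem 5.2, $\chi$ does not increase, and both the outer residuals and the relative inner errors tend to zero. Monitoring these quantities therefore does not reveal the failure.

**Remark 3.** For $k=1$ and each even $m$, Theorems 4.5 and 5.2 show that the threshold is exactly $\kappa=2$. For general $k$, consider starts with $\chi(z_0)<3k\lambda_1$. If $\kappa_0<2$, every sufficiently large $m$ gives almost everywhere convergence to an extreme pair for all problems with $\kappa\le\kappa_0$. If $\kappa_0>2$, no sufficiently large $m$ does.

### 5.2. A relative tolerance can fail with nearly exact preconditioners

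The next failure is caused by switching between two step counts.

**Theorem 5.3.** *For every sufficiently small $\eta>0$ there is a problem with $k=1$, $n=3$, $\lambda_1<\lambda_2<\lambda_3$ and $\kappa\le1+3\eta$ for which PPCG with rule (T) converges to the eigenpair of $\lambda_2$ from a nonempty open set of starts. This misconvergence persists under sufficiently small perturbations of $K$, $\hat K$ and $\eta$.*

*Proof.* For small $\gamma>0$ let

$$
B=\begin{bmatrix}4/5&0\\0&6/5\end{bmatrix},\qquad\tilde A=\begin{bmatrix}1-\gamma&-\gamma\\-\gamma&1+\gamma\end{bmatrix},
$$

$$
K=1\oplus B^{-1},\qquad\hat K=1\oplus B^{-1/2}\tilde A^{-1}B^{-1/2}.
$$

The positive eigenvalues of (1.1) are $\sqrt{5/6}$, $1$ and $\sqrt{5/4}$, and $\kappa=(1+\sqrt2\gamma)/(1-\sqrt2\gamma)$. In the variable $e=(I-B)B^{-1/2}X$, equation (5.2) becomes

$$
e_+=Be+(I-B)\,\mathcal C_\ell(\tilde A,e)+O(\|e\|^2), \tag{5.5}
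$$

with the Euclidean inner product. The subproblem has dimension two, so rule (T) takes either one step or two, and two steps are exact.

Let $e=(1,s)^T$ with $0\le s\le\gamma$, and let $R$ be the counterclockwise rotation by a right angle. The vector $\mathcal C_1(\tilde A,e)$ is the component of $e$ orthogonal to $\tilde Ae$. Hence

$$
\mathcal C_1(\tilde A,e)=\frac{\gamma(1-2s-s^2)}{\|\tilde Ae\|^2}R\tilde Ae=\begin{bmatrix}0\\\gamma\end{bmatrix}+O(\gamma^2).
$$

Since $R^T\tilde AR=\det(\tilde A)\tilde A^{-1}$, the relative residual after one step is

$$
\omega(s)=\gamma\sqrt{\det\tilde A}\;\frac{1-2s-s^2}{\|\tilde Ae\|^2}.
$$

Its logarithmic derivative on $[0,\gamma]$ is $-2+O(\gamma)$, so $\omega$ is strictly decreasing. Moreover, $\omega(\gamma/4)=\gamma+O(\gamma^2)$ is continuous in $\gamma$. For every small $\eta$ we can therefore choose $\gamma$ with $\omega(\gamma/4)=\eta$, and then $\kappa\le1+3\eta$.

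Now write $e=\alpha(1,\gamma\sigma)^T$ with $\sigma\in[0.1,0.4]$ and $\alpha>0$ small, and let $P$ be near 1. By (5.1), the actual relative residual tends uniformly to $\omega(\gamma\sigma)$ as $\alpha\to0$. Thus rule (T) takes two steps only if $\sigma\le0.26$, and one step only if $\sigma\ge0.24$. Equation (5.5) gives $\alpha_+=\frac45\alpha\,(1+O(\gamma^2+\alpha))$ and

$$
\sigma_+=O(\gamma+\alpha/\gamma)+
\begin{cases}
\frac32\sigma\in[0.15,\,0.39]&\text{after two steps},\\[2pt]
\frac32\sigma-\frac14\in[0.11,\,0.35]&\text{after one step}.
\end{cases}
$$

For small $\gamma$, and then small $\alpha$, we obtain $\sigma_+\in(0.1,0.4)$ and $0<\alpha_+<0.9\alpha$. The changes in $P$ add up to $O(\alpha^2)$. By induction $X\to0$, and the limit has eigenvalue $\lambda_2=1$.

Near a pair with $\sigma=0.2$, the rule takes two steps and $\Phi$ is continuous on $\mathbb B$. This gives an open set of starts.

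Finally, perturb $K$, $\hat K$ and $\eta$. An orthogonal change of variables close to the identity and a scaling of $K$ restore the form $K=1\oplus B^{-1}$, without affecting the iteration. Lemma 5.1 does not require $\hat K$ to be block diagonal. The inequalities used in the induction hold with positive margins, so they persist. □

**Remark 4.** On this problem, Theorem 4.5 shows that always taking one inner step finds $\lambda_1$ from almost every start. So does always taking two. Choosing between them by the residual test creates the false attractor.

## 6. Conclusions

Monotonicity and constraint preservation do not ensure that truncated PPCG finds the lowest excitations. With a fixed number of inner steps, almost everywhere convergence holds for $\kappa<2$, subject to (4.5) when $k>1$, and the constant 2 cannot be increased. With a small relative inner tolerance, misconvergence on an open set occurs even for nearly exact preconditioners. The fixed polynomials of Corollary 1 remove both failures, and they retain monotonicity, biorthogonality and parallelism over the columns.

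We have not settled the endpoint $\kappa=2$, the case $m=1$ with $\kappa>2$, or all small odd $m$ with $2<\kappa\le4$. We also do not know whether (4.5) is needed for blocks. The convergence theorem gives no bound on the time an orbit spends near an unwanted KKT pair.
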